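# A Dual-Dimension Threshold for Optimal Acceleration in Convex-Concave Saddle-Point Problems with Non-Bilinear Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex-concave saddle-point problems with coupling term $\langle g(x),y\rangle$, where $g$ is nonlinear and $y$ ranges over a bounded set in $\mathbb R^m$. The smooth part of the Lagrangian is convex and $L$-smooth for every admissible $y$, and a solution lies within distance $D$ of the initial point. A deterministic method may evaluate the smooth data and the full Jacobian $N$ times, and all other computation is free. In unrestricted primal dimension, the optimal worst-case primal objective residual is known to lie between $(1-o(1))LD^2/N^2$ and $2LD^2/N^2$. The lower value is attained for bilinear coupling. We prove that for non-bilinear coupling the optimal residual is $(1+o(1))LD^2/N^2$ if and only if $m=o(N)$, and that it is $(2-o(1))LD^2/N^2$ when $m/N\to\infty$. The lower bounds come from a resisting oracle that spends a bounded number of dual variables per query. The matching upper bound comes from a safeguarded prox-linear method with barrier smoothing.

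**Keywords** Non-bilinear saddle-point problem · lower complexity bounds · optimized gradient method · resisting oracle · self-concordant barrier

**Mathematics Subject Classification** 90C25 · 90C47 · 90C60

## 1 Introduction

We determine the best leading constant, in two regimes, for first-order methods applied to

$$\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^m}\big\{f(x)+h(x)+\langle g(x),y\rangle-H^*(y)\big\}.\tag{SP}$$

Here $f$ and $g$ are smooth, while $h$ and $H$ are known convex functions. The primal form of (SP) is

$$\mathcal P^\star:=\min_{x}\big\{\mathcal P(x):=f(x)+h(x)+H(g(x))\big\}.\tag{P}$$

It includes the maximum of $m$ smooth convex functions and exact penalty forms of cone constrained programs.

Zhu, Liu and Tran-Dinh [19] solve (SP) at the rate $O(1/k)$, using one Jacobian of $g$ per iteration. We ask how small $\mathcal P(x)-\mathcal P^\star$ can be made with $N$ evaluations of $(f,\nabla f,g,g')$. Let $L$ bound the smoothness constant of $f+\langle g,y\rangle$ on the bounded set $\operatorname{dom}H^*$, and let $D$ bound the initial distance to a solution. We write the optimal worst-case residual of deterministic methods as

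$$c_N(m)\,\frac{LD^2}{N^2}.$$

The precise model is given in Section 2.2.

**Limitation of existing work.** Accelerated prox-linear methods give the order $1/N^2$ [5, 11, 18], and the classical analysis gives $c_N(m)\le2$. Drori's lower bound for a single smooth function [2] gives $c_N(m)\ge1-o(1)$.

For a single function, the optimized gradient method (OGM) [4, 8] closes this gap. For bilinear coupling, one evaluation reveals $g$, and OptISTA [7] closes it as well. Both analyses compare gradients of the same smooth function at different points. With nonlinear $g$, the relevant function $f+\langle g,y\rangle$ changes with the multiplier. We know of no published result that closes the gap even for the maximum of two smooth functions.

**Our approach.** The improvement from 2 to 1 is lost only at steps where the multiplier changes by a large relative amount. A self-concordant barrier measures this change, and its parameter is at most $m+1$. When $m=o(N)$, the total loss is negligible.

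Conversely, an adversary can introduce future descent directions gradually and hide them among decoy rows of the Jacobian. We do this in blocks of bounded size and chain the blocks, so that $m$ grows only linearly with $N$.

**Our contributions.** Under Assumptions 1 and 2 below, we prove the following for deterministic methods.

(a) **Few dual variables.** For all $m$ and $N$, we have $c_N(m)\le 1+10^5\big((m+1)/N\big)^{1/7}$.

(b) **Linearly many dual variables.** For every $\rho>0$, the numbers $c_N(m)$ with $m\ge\rho N$ stay bounded away from 1 as $N\to\infty$. They approach 2 as $\rho\to\infty$.

(c) **The threshold.** Consequently, $c_N(m_N)\to1$ if and only if $m_N/N\to0$.

**Table 1** The constant $c_N(m)$ as $N\to\infty$.

| Regime | Earlier bounds | This paper | Source |
|---|---|---|---|
| $m=o(N)$ | between 1 and 2 | tends to 1 | Theorem 1 and [2] |
| $m\ge\rho N$, $\rho>0$ fixed | between 1 and 2 | bounded away from 1 | Theorem 2 |
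| $m/N\to\infty$ | between 1 and 2 | tends to 2 | Theorem 2 |

**Comparison.** These results count oracle calls. The iterations of [19] are much cheaper than ours, since they use the Jacobian only through a product with a vector. If only such products are available, a lower bound of order $1/k$ already holds for bilinear coupling of given operator norm [14]. Our numerical constants are very large, so the results are of asymptotic interest.

**Paper structure.** Section 2 gives the model and the tools. Section 3 presents the algorithm, and Section 4 the lower bound. Section 5 treats cone constraints. Sections 6 and 7 discuss related work and conclude. The technical proofs are in the appendices.

## 2 Assumptions and Mathematical Tools

### 2.1 Notation

Norms are Euclidean unless they carry a subscript. A function is $L$-smooth if its gradient is $L$-Lipschitz. For a proper closed convex function $\psi$, we set

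$$\operatorname{env}\psi(x):=\min_u\big\{\psi(u)+\tfrac12\|u-x\|^2\big\},$$

and $\operatorname{prox}_\psi(x)$ is the minimizer. The envelope is convex and 1-smooth, with gradient $x-\operatorname{prox}_\psi(x)$. The closed unit ball is $\mathbb B$, and $\delta_{\mathbb B}$ is its indicator.

### 2.2 The problem class and the oracle

The initial point is the origin.

**Assumption 1** Problem (P) has a solution $x^\star$ with $\|x^\star\|\le D$.

**Assumption 2** The function $h$ is proper, closed and convex. The function $H:\mathbb R^m\to\mathbb R$ is convex and $M_H$-Lipschitz for some $M_H<\infty$. The maps $f$ and $g$ are differentiable, and $f+\langle g,y\rangle$ is convex and $L$-smooth on $\mathbb R^p$ for every $y\in\operatorname{dom}H^*$.

If the smoothness conditions of [19] hold on $\mathbb R^p$, one may take $L=L_f+L_gM_H$ in the notation of that paper. The best constant $L$ can be smaller.

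A *method* is given $p,m,h,H,L,D$ and $N$. It chooses $N$ points $w$ deterministically and adaptively, receives $(f(w),\nabla f(w),g(w),g'(w))$ at each, and outputs a point $x$. No span condition is imposed. We define

$$c_N(m):=\frac{N^2}{LD^2}\,\inf_{\text{methods}}\ \sup_{\text{problems}}\big[\mathcal P(x)-\mathcal P^\star\big].$$

The supremum is over all $p$ and all problems of dual dimension $m$ that satisfy both assumptions. By rescaling, $c_N(m)$ does not depend on $L$ or $D$. **We take $L=D=1$, except in Section 5.**

### 2.3 Barrier smoothing

Replace $h$ by $h+\delta_{\mathbb B}$, which leaves $\mathcal P^\star$ unchanged. One oracle call at the origin gives the number

$$C_0:=|f(0)|+\|\nabla f(0)\|+M_H\big(\|g(0)\|+\|g'(0)\|\big)+\tfrac12 .$$

It bounds $|f(x)+\langle g(x),y\rangle|$ on $\mathbb B\times\operatorname{dom}H^*$. Fix $y_0\in\operatorname{dom}H^*$ and put

$$\mathcal V:=\{(y,t):H^*(y)\le t\le H^*(y_0)+2C_0\},\qquad \varphi_{(y,t)}:=f+\langle g,y\rangle-t .$$

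The set $\mathcal V\subset\mathbb R^{m+1}$ is compact and convex, and $\mathcal P=h+\max_{v\in\mathcal V}\varphi_v$. Each $\varphi_v$ is convex and 1-smooth, and it depends affinely on $v$.

We use the following known facts. The universal barrier is due to [13], and the bound on its parameter to [9]. Properties (i)–(iii) are in [11, Sections 4.1–4.2].

**Lemma 1** *Let $\nu:=m+1$. There is a smooth function $b$ on $\operatorname{ri}\mathcal V$ that tends to $+\infty$ at the relative boundary and has positive definite Hessian along $\operatorname{aff}\mathcal V$. With $\|u\|_v^2:=\langle\nabla^2b(v)u,u\rangle$, it satisfies the following for every $v\in\operatorname{ri}\mathcal V$.*

(i) *If $v'\in\operatorname{aff}\mathcal V$ and $\|v'-v\|_v\le1$, then $v'\in\mathcal V$.*

(ii) *For $v'\in\operatorname{ri}\mathcal V$, we have $b(v')\ge b(v)+\langle\nabla b(v),v'-v\rangle+\omega(\|v'-v\|_v)$, where $\omega(r):=r-\log(1+r)$.*

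(iii) *For $v'\in\mathcal V$ and $\eta\in(0,1)$, we have $b(\eta v+(1-\eta)v')\le b(v)+\nu\log(1/\eta)$.*

For $\kappa>0$, define

$$\tilde{\mathcal P}(x):=h(x)+\max_{v\in\operatorname{ri}\mathcal V}\{\varphi_v(x)-\kappa b(v)\}.$$

The maximizer is unique, so $\tilde{\mathcal P}$ is the sum of $h$ and a differentiable convex function. Let $\tilde x\in\mathbb B$ minimize $\tilde{\mathcal P}$, with value $\tilde{\mathcal P}^\star$.

The barrier is unbounded, but the smoothing error is controlled uniformly over the class.

**Lemma 2** *For all $x\in\operatorname{dom}h$ and $\eta\in(0,1)$,*

$$(1-\eta)\big[\mathcal P(x)-\mathcal P^\star\big]\le\tilde{\mathcal P}(x)-\tilde{\mathcal P}^\star+\kappa\nu\log(1/\eta).$$

*Proof* See Appendix A.1. □

### 2.4 Prox-linear records and their key property

Write $\ell_v(u;w):=\varphi_v(w)+\langle\nabla\varphi_v(w),u-w\rangle$. An oracle call at $w$ determines the model

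$$\mathcal M_w(u):=h(u)+\max_{v\in\operatorname{ri}\mathcal V}\{\ell_v(u;w)-\kappa b(v)\},$$

which satisfies $\mathcal M_w\le\tilde{\mathcal P}\le\mathcal M_w+\frac12\|\cdot-w\|^2$. The *record* at $w$ consists of

$$x:=\operatorname{prox}_{\mathcal M_w}(w),\qquad d:=w-x,\qquad U:=\mathcal M_w(x)+\tfrac12\|d\|^2,$$

together with the maximizer $v$ in $\mathcal M_w(x)$. Thus $U\ge\tilde{\mathcal P}(x)\ge\tilde{\mathcal P}^\star$. Since $d\in\partial\mathcal M_w(x)$, the tangent

$$\tau(u):=\mathcal M_w(x)+\langle d,u-x\rangle=U+\tfrac12\|d\|^2+\langle d,u-w\rangle\tag{1}$$

satisfies $\tau\le\mathcal M_w$.

**Lemma 3** *Take the records at any two points $w$ and $w'$, and mark the second by primes. Put $r:=\|v'-v\|_v$. There is a vector $q$ such that*

$$U'\le U+\langle d',w'-x\rangle-\tfrac12\|d'\|^2-\tfrac12\|d'-q\|^2-\kappa\,\omega(r),\tag{2}$$

$$\langle d',q\rangle\le\mathcal M_w(w')-\tau(w')+r\,\big[U'-\tau(x')\big].\tag{3}$$

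*Proof* See Appendix A.2. □

The classical analysis discards the last two terms of (2). If $\langle d',q\rangle\le0$, the first of them doubles the descent. Inequality (3) bounds $\langle d',q\rangle$ using the relative change $r$ of the multiplier.

## 3 The Algorithm: Few Dual Variables

### 3.1 Derivation and statement

The state consists of a record, a point $z$, and a weight $A\ge0$. Its potential is

$$V:=A\,(U-\tilde{\mathcal P}^\star)+\tfrac12\|z-\tilde x\|^2\ge0 .$$

A *full step* with weight $a>0$ computes

$$w':=\frac{Ax+az}{A+a},\qquad z':=\operatorname{prox}_{a\mathcal M_{w'}}(z),\qquad A':=A+a,\tag{4}$$

and adopts the record at $w'$. This is the two-prox accelerated scheme of [15], whose pattern also appears in [19, Algorithm 2].

We run (4) with twice the classical weights, which is unsafe when $d'$ is large. In that case, either the new record or a cut through $w'$ lowers $V$ by a definite amount. The algorithm then takes this gain and leaves $A$ unchanged. Its parameters are

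$$\eta:=\Big(\frac{\nu}{N}\Big)^{1/7},\qquad\kappa:=\frac{\eta^2}{\nu N^2},\qquad\Lambda:=\frac1{\eta N}.\tag{5}$$

---

**Algorithm 1** (Safeguarded prox-linear method with doubled weights)

1. **Initialization:** Call the oracle at $0$. Construct $\mathcal V$, $b$, and the record at $0$. Set $z:=x$, $k:=1$ and $\theta:=\Lambda/128$.
2. **Repeat $N-1$ times:** Set $A:=k(k+1)/2$, $a:=k+1$ and $w':=(Ax+az)/(A+a)$. Compute the record at $w'$ and the numbers
$$\Delta:=A(U-U'),\qquad \Xi:=a\langle d',z-w'\rangle .$$
   - *Descent step.* If $\Delta>\theta$, adopt the new record and set $\theta:=\Lambda/128$.
   - *Cut step.* Otherwise, if $\Xi>\theta$, keep the old record and set $z:=z-\frac a{16}d'$ and $\theta:=\Lambda/128$.
   - *Full step.* Otherwise, adopt the new record and set $z:=\operatorname{prox}_{a\mathcal M_{w'}}(z)$, $k:=k+1$ and $\theta:=\Lambda$.
3. **Output** the point $x$ of the current record.

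---

**Per-iteration complexity.** Each iteration makes one oracle call and solves at most two strongly convex problems with known data. The total number of calls is $N$.

### 3.2 Convergence analysis

**Lemma 4** *For a full step (4), put $\sigma':=\mathcal M_{w'}(z')-\tau'(z')\ge0$ and $\zeta':=z'-z+ad'$. With $q$ and $r$ from Lemma 3,*

$$V'+a\sigma'+\tfrac12\|\zeta'\|^2\le V+\frac{a^2-a-A}{2}\|d'\|^2-\frac A2\|d'-q\|^2-A\kappa\,\omega(r).\tag{6}$$

*If $A=0$, no old record is needed.*

*Proof* See Appendix B.1. □

**Remark 1** (The classical bound) Start with $z=0$ and take only full steps, with $A=k(k+1)/4$ and $a=(k+1)/2$ for $k=0,\dots,N-1$. Then $a^2\le A+a$, so $V$ does not increase and $U-\tilde{\mathcal P}^\star\le2/(N(N+1))$. Lemma 2, with $\eta$ and then $\kappa$ small enough, gives a residual of at most $2/N^2$.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold with $L=D=1$, and that $\eta\le10^{-5}$ in (5). Then the output of Algorithm 1 satisfies*

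$$\mathcal P(x)-\mathcal P^\star\le\frac{1+11000\,\eta}{N^2}.$$

*Consequently, for all $m,N\ge1$,*

$$c_N(m)\le\min\Big\{2,\ 1+10^5\Big(\frac{m+1}{N}\Big)^{1/7}\Big\}.$$

*Proof* See Appendix B.2. □

## 4 The Lower Bound: Linearly Many Dual Variables

### 4.1 Links and chains

The hard problem is a chain of blocks, which we call links. A link acts on points $(\alpha,X,\beta)$, where $\alpha$ and $\beta$ are scalars and $X$ is a vector. It delays the discovery of its exit coordinate $\beta$.

**Definition 1** A *link* of duration $T$, size $M$, loss $\lambda$ and weight $\mu$ is a rule that answers queries with the values and gradients of $M$ functions.

The rule first receives at most $\bar N$ *idle* queries, which have $\alpha=\beta=0$. It then receives $T$ *active* queries, which have $\beta=0$. The bound $\bar N$ is arbitrary but given in advance, and it fixes the dimension of $X$.

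At the end, the rule produces convex, Lipschitz, 1-smooth functions $F_1,\dots,F_M$ that agree with all its answers, and a vector $X^\circ$ with $\|X^\circ\|^2\le\mu$. Two properties are required.

- **(L1)** All answers to idle queries are zero. The gradients returned at active queries have zero $\beta$-component.
- **(L2)** We have $\max_iF_i(\alpha,X,\beta)\ge\alpha-\beta-\lambda+1$ everywhere. Equality holds if $\alpha\ge0$, $X=\alpha X^\circ$ and $\alpha-\beta\ge\lambda$.

**Lemma 5** *The following links exist.*

(a) *For each integer $T\ge1$, there is a plain link of duration $T$, size $1$, loss $T+3$ and weight $T$.*

(b) *For each integer $S\ge4$, there is a branching link with*

$$T=S^2,\qquad M=M_S:=S^{8(S^2+S)},\qquad\lambda=\frac{S^2}2+3S+2,\qquad\mu=\frac{S^2}{(1-1/S)^2}.$$

*Proof* See Appendix C.1. □

For large $S$, a branching link has about half the loss of a plain link of the same duration. Its size does not depend on $N$.

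**Lemma 6** *Take links with parameters $(T_j,M_j,\lambda_j,\mu_j)$ for $1\le j\le J$. Suppose that $\sum_jT_j\ge N+1$ and that the sizes exceeding one sum to at most $m$. Then*

$$\frac{N^2}{c_N(m)}\le\bigg(\sqrt{\textstyle\sum_j\lambda_j}+\sqrt{\max_j\lambda_j}\bigg)^2\Big(2+\sum_j(\mu_j+2)\Big).$$

*Proof* See Appendix C.2. □

### 4.2 The lower bound and the threshold

**Theorem 2** *For every $\rho\ge0$ and every integer $S>16$,*

$$\liminf_{N\to\infty}\ \inf_{m\ge\rho N}c_N(m)\ \ge\ \bigg[1-\Big(\frac12-\frac8S\Big)\min\Big\{1,\frac{\rho S^2}{M_S}\Big\}\bigg]^{-1}.$$

*Proof* See Appendix C.3. □

**Theorem 3** *Let $(m_N)$ be a sequence of positive integers. Then $c_N(m_N)\to1$ if and only if $m_N/N\to0$. If $m_N/N\to\infty$, then $c_N(m_N)\to2$.*

*Proof* If $m_N/N\to0$, combine Theorem 1 with the case $\rho=0$ of Theorem 2. Otherwise $m_N\ge\rho N$ along a subsequence for some $\rho>0$, and Theorem 2 keeps $c_N(m_N)$ away from 1 on that subsequence.

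If $m_N/N\to\infty$, Theorem 2 gives $\liminf c_N(m_N)\ge(1/2+8/S)^{-1}$ for every $S>16$. Let $S\to\infty$ and use $c_N\le2$. □

**Remark 2** In the hard problems, $h=\delta_{\mathbb B}$ and $H$ is a sum of maxima over disjoint groups of coordinates. The function $f$ and all components of $g$ are convex, smooth and globally Lipschitz. A saddle point exists by compactness. These problems therefore satisfy the standing assumptions of [19].

## 5 Application to Cone Constraints

Let $\mathcal K\subset\mathbb R^m$ be a closed convex cone, and consider

$$F^\star:=\min_x\{F(x):=f(x)+h(x)\ :\ g(x)\in-\mathcal K\}.\tag{CP}$$

Here $h$ is proper, closed and convex, and $f$ and $g$ are differentiable.

**Theorem 4** *Let the Lagrangian of (CP) have a saddle point $(x^\star,y^\star)$ with $\|x^\star\|\le D$, and let $R>\|y^\star\|$ be known. Suppose that $f+\langle g,y\rangle$ is convex and $L$-smooth for all $y\in\mathcal K^*$ with $\|y\|\le R$. Put*

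$$\varepsilon_N:=\Big[1+10^5\Big(\frac{m+1}N\Big)^{1/7}\Big]\frac{LD^2}{N^2}.$$

*Then $N$ oracle calls suffice to find $x$ with*

$$F(x)-F^\star\le\varepsilon_N,\qquad\operatorname{dist}(g(x),-\mathcal K)\le\frac{\varepsilon_N}{R-\|y^\star\|}.$$

*Proof* Take $H:=R\operatorname{dist}(\cdot,-\mathcal K)$, the support function of $\mathcal K^*\cap R\,\mathbb B$. The saddle-point inequality gives

$$F(x)-F^\star\ge-\|y^\star\|\operatorname{dist}(g(x),-\mathcal K).$$

Hence $x^\star$ solves (P) and $\mathcal P^\star=F^\star$. Theorem 1 and Remark 1 provide $x$ with $\mathcal P(x)-F^\star\le\varepsilon_N$, and both claims follow. □

Thus $o(N)$ nonlinear constraints permit the same leading constant as unconstrained minimization, where it is optimal by [2].

## 6 Related Work

**Optimal constants.** Performance estimation [4] led to OGM [8], and Drori [2] proved the matching lower bound. OptISTA [7] and Prox-ITEM [16] extend optimal constants to one smooth function plus one fixed proximable function. The doubled weights in Algorithm 1 are those suggested by OGM. The case $\rho=0$ of Theorem 2 is an asymptotic form of [2].

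**Nonlinear coupling.** Acceleration for a maximum of smooth functions appears in [11, Section 2.3], and for compositions in [5]. Zhang and Lan [18] establish the optimal order for function constraints, in terms of an aggregate smoothness constant like our $L$. Xu [17] exploits a small number of constraints through cutting planes in the dual. These works do not identify the optimal leading constant.

**Techniques.** Barrier smoothing and the stability it gives to maximizers are familiar from [1, 12]. Choosing directions orthogonal to past queries goes back to [10]. Smoothing an adaptively built maximum of affine functions follows [6], and related constructions give sharp constants in [2, 3]. Our additions are the estimate (3), the safeguard that makes it summable, and the branching links of bounded size.

## 7 Conclusions

In the deterministic full-Jacobian model, non-bilinear coupling preserves the optimal bilinear constant exactly when $m=o(N)$. The classical constant 2 is optimal when $m/N\to\infty$.

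We have not determined the constant when $m/N$ has a finite positive limit. Our lower bound does not cover randomized methods, and it chooses $H$. The threshold for a prescribed outer function, such as a single maximum, may be larger.

## A Proofs for Section 2

### A.1 Proof of Lemma 2

Let $\tilde v$ be the maximizer in $\tilde{\mathcal P}(\tilde x)$. Optimality gives $-\nabla\varphi_{\tilde v}(\tilde x)\in\partial h(\tilde x)$, so $\tilde x$ minimizes $h+\varphi_{\tilde v}$. The minimum value is $\underline{\mathcal P}:=\tilde{\mathcal P}^\star+\kappa b(\tilde v)$. Since $h+\varphi_{\tilde v}\le\mathcal P$, we have $\underline{\mathcal P}\le\mathcal P^\star$.

Given $x$, choose $v^\circ\in\mathcal V$ with $\mathcal P(x)=h(x)+\varphi_{v^\circ}(x)$. Insert $\eta\tilde v+(1-\eta)v^\circ$ into the definition of $\tilde{\mathcal P}(x)$. By Lemma 1(iii),

$$\begin{aligned}\tilde{\mathcal P}(x)&\ge\eta\underline{\mathcal P}+(1-\eta)\mathcal P(x)-\kappa b(\tilde v)-\kappa\nu\log(1/\eta)\\&=\tilde{\mathcal P}^\star+(1-\eta)\big[\mathcal P(x)-\underline{\mathcal P}\big]-\kappa\nu\log(1/\eta).\end{aligned}$$

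The claim follows from $\underline{\mathcal P}\le\mathcal P^\star$. □

### A.2 Proof of Lemma 3

The optimality condition for $x$ is $d=\nabla\varphi_v(w)+s$ with $s\in\partial h(x)$. Hence

$$\tau(u)=\ell_v(u;w)-\kappa b(v)+h(x)+\langle s,u-x\rangle,$$

and the same holds with primes. Combine the new multipliers with the old linearization point:

$$\hat\tau(u):=\ell_{v'}(u;w)-\kappa b(v')+h(x')+\langle s',u-x'\rangle\le\mathcal M_w(u).$$

Let $q$ be the gradient of $\hat\tau-\tau$, and put $\delta:=\nabla\varphi_{v'}(w')-\nabla\varphi_{v'}(w)$. Then $d+\delta=d'-q$.

*Proof of (2).* The point $v$ is an interior maximizer in $\mathcal M_w(x)$. Lemma 1(ii) and the convexity of $h$ therefore give

$$\hat\tau(x)\le\mathcal M_w(x)-\kappa\omega(r)=U-\tfrac12\|d\|^2-\kappa\omega(r).$$

Since $\varphi_{v'}$ is convex and 1-smooth,

$$(\tau'-\hat\tau)(w)=\ell_{v'}(w;w')-\varphi_{v'}(w)\le-\tfrac12\|\delta\|^2.$$

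The affine function $\tau'-\hat\tau$ has gradient $\delta$, and $x=w-d$. Thus $(\tau'-\hat\tau)(x)\le-\frac12\|\delta\|^2-\langle\delta,d\rangle$. Adding the two bounds at $x$ gives

$$\tau'(x)\le U-\tfrac12\|d+\delta\|^2-\kappa\omega(r).$$

By (1), this is (2).

*Proof of (3).* For $\bar v\in\mathcal V$, put

$$e(\bar v):=\ell_{\bar v}(x';w')+\tfrac12\|d'\|^2-\ell_{\bar v}(x';w).$$

This function is affine in $\bar v$. It is nonnegative on $\mathcal V$, because it is an upper bound for $\varphi_{\bar v}(x')$ minus a lower bound.

If $r>0$, Lemma 1(i) gives $v-(v'-v)/r\in\mathcal V$. Evaluating $e$ there yields

$$e(v')-e(v)\le r\,e(v),$$

and this also holds if $r=0$. From the definitions,

$$\hat\tau(x')=U'-e(v'),\qquad \tau(x')\le\ell_v(x';w)-\kappa b(v)+h(x')\le U'-e(v).$$

It follows that $(\tau-\hat\tau)(x')\le r\,e(v)\le r[U'-\tau(x')]$. Finally,

$$\langle d',q\rangle=(\hat\tau-\tau)(w')+(\tau-\hat\tau)(x'),$$

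and $\hat\tau(w')\le\mathcal M_w(w')$. This proves (3). □

## B Proofs for Section 3

### B.1 Proof of Lemma 4

Put $\Xi:=a\langle d',z-w'\rangle=A\langle d',w'-x\rangle$. The proximal inequality for $z'$ and the bound $\mathcal M_{w'}(\tilde x)\le\tilde{\mathcal P}^\star$ give

$$a\big[\tau'(z')+\sigma'-\tilde{\mathcal P}^\star\big]+\tfrac12\|z'-z\|^2+\tfrac12\|z'-\tilde x\|^2\le\tfrac12\|z-\tilde x\|^2.$$

By (1), $a\tau'(z')=aU'+\frac a2\|d'\|^2+\Xi+a\langle d',z'-z\rangle$. Completing the square, we obtain

$$a(U'-\tilde{\mathcal P}^\star)+a\sigma'+\tfrac12\|\zeta'\|^2+\tfrac12\|z'-\tilde x\|^2\le\tfrac12\|z-\tilde x\|^2+\frac{a^2-a}2\|d'\|^2-\Xi .$$

Adding $A$ times (2) gives (6). □

### B.2 Proof of Theorem 1

The initialization is a full step with $A=0$ and $a=1$. Hence $V\le1/2$ after it. In every later iteration, (2) gives

$$\tfrac A2\|d'\|^2\le\Delta+\Xi.\tag{7}$$

We have $\theta=\Lambda$ exactly when the preceding iteration of the loop was a full step. In that case, let $\sigma$ and $\zeta$ be its quantities from Lemma 4. That step had weight $a=k$, where $k$ is the current counter. Define

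$$W:=\begin{cases}V+k\sigma+\frac12\|\zeta\|^2&\text{if }\theta=\Lambda,\\ V+\Lambda/64&\text{if }\theta=\Lambda/128.\end{cases}$$

We bound the change of $W\ge0$ in each kind of iteration.

**Step 1: descent and cut steps.** A descent step lowers $V$ by $\Delta>\theta$.

For a cut step, $\tau'(\tilde x)\le\tilde{\mathcal P}^\star\le U'$ and (1) imply $\langle d',\tilde x-w'\rangle\le0$. Hence $a\langle d',z-\tilde x\rangle\ge\Xi$. Also $a^2\le4A$ and $\Delta\le\theta<\Xi$, so (7) gives $\frac{a^2}2\|d'\|^2\le8\Xi$. Therefore

$$V'-V\le-\frac{\Xi}{16}+\frac{8\Xi}{256}\le-\frac\theta{32}.$$

Either step thus lowers $W$ by at least $\Lambda/32-\Lambda/64$ if $\theta=\Lambda$, and by at least $\Lambda/4096$ otherwise. In all cases,

$$W'\le W-\Lambda/4096.\tag{8}$$

**Step 2: full steps with $\theta=\Lambda/128$.** Algorithm 1 has $a^2-a=2A$. So (6) implies, for every full step,

$$W'\le V+A\min\big\{\tfrac12\|d'\|^2,\langle d',q\rangle\big\}-A\kappa\omega(r).\tag{9}$$

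If $\theta=\Lambda/128$, then (7) gives $\frac A2\|d'\|^2\le\Lambda/64$. Hence $W'\le W$.

**Step 3: full steps with $\theta=\Lambda$.** Here $k\ge2$. Let $z_-$ be the value of $z$ before the preceding full step, and let $\Xi_-=k\langle d,z_--w\rangle$ be that step's value of $\Xi$. Both steps passed the two tests, so (7) gives

$$A\|d'\|^2\le4\Lambda,\qquad A(U'-U)\le\Lambda,\qquad k(k-1)\|d\|^2\le8\Lambda,\qquad\Xi_-\ge-\Lambda .$$

In particular, $\frac{k^2}2\|d\|^2\le A\|d\|^2\le12\Lambda$.

We have $w'=x+\frac2{k+2}(z-x)$ and $\frac{2A}{k+2}\le k$. The convex function $\mathcal M_w-\tau$ vanishes at $x$ and equals $\sigma$ at $z$. Hence

$$A\big[\mathcal M_w(w')-\tau(w')\big]\le k\sigma.\tag{10}$$

Next, $z-x=\zeta-(k-1)d+(z_--w)$. By Young's inequality,

$$-k\langle d,z-x\rangle=-k\langle d,\zeta\rangle+k(k-1)\|d\|^2-\Xi_-\le\tfrac12\|\zeta\|^2+21\Lambda .$$

The right side is nonnegative, so it also bounds $-A\langle d,w'-x\rangle$. Moreover, $A\langle d,d'\rangle\le8\Lambda$. By (1),

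$$U'-\tau(x')=U'-U+\tfrac12\|d\|^2-\langle d,w'-x\rangle+\langle d,d'\rangle .$$

Combining these estimates gives

$$A\big[U'-\tau(x')\big]\le\tfrac12\|\zeta\|^2+36\Lambda.\tag{11}$$

If $r\le1$, then (3), (10) and (11) yield

$$A\langle d',q\rangle\le k\sigma+\tfrac12\|\zeta\|^2+36\Lambda r.$$

If $r>1$, we use $\frac A2\|d'\|^2\le2\Lambda$ instead. Put $\bar r:=\min\{r,1\}$, and note that $\omega(r)\ge\bar r^2/4$. In both cases, (9) gives

$$W'-W\le36\Lambda\bar r-\frac{A\kappa\bar r^2}4\le\min\Big\{36\Lambda,\ \frac{2\cdot36^2\Lambda^2}{\kappa k^2}\Big\}.\tag{12}$$

**Step 4: summation.** Each value of $k$ occurs in at most one full step. Comparison with an integral gives $\sum_{k\ge1}\min\{s,t/k^2\}\le2\sqrt{st}$ for $s,t>0$. The bounds (12) therefore sum to at most

$$611\,\Lambda^{3/2}\kappa^{-1/2}=611\,\eta,$$

where the equality follows from (5).

Let $n$ be the number of descent and cut steps. Since $\Lambda\le\eta^6$, the final state satisfies

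$$0\le W\le\tfrac12+612\eta-\frac{n\Lambda}{4096}.$$

Thus $n\le4096\eta N$, and the final counter is $k=N-n\ge(1-4096\eta)N$. It follows that

$$\tilde{\mathcal P}(x)-\tilde{\mathcal P}^\star\le\frac{2W}{k^2}\le\frac{1+1224\eta}{(1-4096\eta)^2N^2}.$$

Also $\kappa\nu\log(1/\eta)\le\eta/N^2$. For $\eta\le10^{-5}$, Lemma 2 now gives the first claim. For $\eta>10^{-5}$ we have $2<1+10^5\eta$, so Remark 1 completes the second. □

## C Proofs for Section 4

### C.1 Proof of Lemma 5

Both links come from the following construction.

**Lemma 7** *Let $\theta,R\ge0$. Suppose that, at active query $t$, a rule chooses a nonempty set $\Omega_t\subseteq\Omega_{t-1}$ and vectors $d_t^i$ for $i\in\Omega_t$, where $|\Omega_0|=M$. Suppose that the following hold.*

(i) *Each $d_t^i$ is orthogonal to the $X$-parts of all queries received so far, including the current one.*

(ii) *We have $\|d_t^i\|^2\le R$. For $s\le t<T$ and $i\in\Omega_{t+1}$, we have $\langle d_t^i-d_{t+1}^i,d_s^i\rangle\le\theta$.*

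(iii) *At the end there is $X^\circ$ with $\|X^\circ\|^2\le\mu$ and $\langle d_t^i,X^\circ\rangle\ge1$ for all $t$ and all $i\in\Omega_t$.*

*Then there is a link of duration $T$, size $M$, loss $\lambda=T\theta+R+2$ and weight $\mu$.*

*Proof* Define the affine functions

$$\pi_t^i:=\alpha-\langle d_t^i,X\rangle-t\theta,\qquad\pi_\infty:=\alpha-\beta-T\theta-R .$$

Let $\psi_t^i$ be the maximum of $0$ and all $\pi_s^i$ with $s\le t$ and $i\in\Omega_s$. Answer idle queries with zeros, and answer active query $t$ with the functions $\operatorname{env}\psi_t^i$. This gives (L1).

At the end, choose $i^*\in\Omega_T$ and set

$$F_{i^*}:=\operatorname{env}\max\{\psi_T^{i^*},\pi_\infty\},\qquad F_i:=\operatorname{env}\psi_T^i\quad(i\ne i^*).$$

These functions are convex, Lipschitz and 1-smooth.

*Consistency.* Suppose that $\psi'\ge\psi$, with equality at $\operatorname{prox}_\psi(Z)$. Then both functions have the same proximal point at $Z$, so their envelopes have the same value and gradient there. It is therefore enough to check that pieces added later do not exceed the current maximum at the current proximal point.

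At an idle query, the proximal point is the query itself. All pieces are nonpositive there, by (i).

At active query $t$, only indices $i\in\Omega_t$ can receive more pieces. Fix such an index and drop it from the notation. The proximal point of the query $(\alpha,X,0)$ has the form

$$\Big(\hat\alpha,\ X+\sum_{s\le t}\vartheta_sd_s,\ 0\Big),\qquad\vartheta_s\ge0,\quad\sum_s\vartheta_s\le1 .$$

At this point, (i) and (ii) give, for every $t'\ge t$ with $i\in\Omega_{t'+1}$,

$$\pi_{t'+1}-\pi_{t'}=\sum_{s\le t}\vartheta_s\langle d_{t'}-d_{t'+1},d_s\rangle-\theta\le0 .$$

They also give

$$\pi_\infty-\pi_t=\sum_{s\le t}\vartheta_s\langle d_t,d_s\rangle-(T-t)\theta-R\le0 .$$

So every later piece is at most $\pi_t$ there, as required.

*Property (L2).* We have $F_{i^*}\ge\operatorname{env}\pi_\infty=\alpha-\beta-\lambda+1$.

Now let $\alpha\ge0$ and $\alpha-\beta\ge\lambda$. At the point $(\alpha-1,\alpha X^\circ,\beta+1)$, every $\pi_t^i$ is negative by (iii), while $\pi_\infty=\alpha-\beta-\lambda\ge0$. Using this point in the definition of the envelope gives

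$$F_i(\alpha,\alpha X^\circ,\beta)\le\alpha-\beta-\lambda+1\quad\text{for all }i.$$

This proves the equality in (L2). □

**The plain link.** Take $M=1$, and let $X$ have dimension $\bar N+2T$. Choose $d_t$ as a unit vector orthogonal to the earlier $d_s$ and to the $X$-parts of all queries so far. Lemma 7 applies with $\theta=R=1$ and $X^\circ=\sum_td_t$.

**The branching link.** Put $T:=S^2$ and $n:=S^8$, and let $X$ have dimension $\bar N+n(T+S)$. When the idle queries end, choose orthonormal vectors

$$e_{s,c},\qquad1\le s\le T+S,\quad1\le c\le n,$$

orthogonal to the $X$-parts of those queries.

Let $Q_t$ be the orthogonal projector onto the span of the $X$-parts of all queries up to active query $t$. Call $e_{s,c}$ *exposed at time $t$* if $\|Q_te_{s,c}\|>S^{-3}$. An exposed vector remains exposed.

The projector $Q_t-Q_0$ has rank at most $t$, and $Q_0e_{s,c}=0$. Hence $\sum_{s,c}\|Q_te_{s,c}\|^2\le T$, so fewer than $TS^6=n$ vectors are exposed. In particular, every level $s$ always contains an unexposed vector.

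At time $t$, choose $c_t$ so that $e_{t,c_t}$ is unexposed. Let $\Omega_0:=\{1,\dots,n\}^{T+S}$, which has $M_S$ elements. Let $\Omega_t$ consist of the sequences $i$ such that

- $i_s=c_s$ for $s\le t$;
- $e_{s,i_s}$ is unexposed at time $t$ for $s>t$.

These sets are nonempty and decreasing. For $i\in\Omega_t$, define

$$r_t^i:=\sum_{l=0}^{S-1}\Big(1-\frac lS\Big)e_{t+l,\,i_{t+l}},\qquad d_t^i:=(I-Q_t)\,r_t^i .$$

Condition (i) holds by construction. Every vector in the sum is unexposed at time $t$, so

$$\|d_t^i-r_t^i\|\le S^{-2},\qquad\|d_t^i\|^2\le\|r_t^i\|^2\le S.\tag{13}$$

For (ii), fix $i\in\Omega_{t+1}$ and write $e_s$ for $e_{s,i_s}$. Then

$$r_t-r_{t+1}=e_t-\frac1S\sum_{l=1}^Se_{t+l},\qquad\|r_t-r_{t+1}\|\le\sqrt2 .$$

For $s\le t$, put $k:=\max\{S-(t-s),0\}$. The coefficient of $e_{t+l}$ in $r_s$ is $\max\{k-l,0\}/S$. Therefore

$$\langle r_t-r_{t+1},r_s\rangle=\frac kS-\frac{k(k-1)}{2S^2}\le\frac12+\frac1{2S},$$

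because the middle expression increases for $k=0,\dots,S$. By (13) and $S\ge4$,

$$\langle d_t-d_{t+1},d_s\rangle\le\frac12+\frac1{2S}+\frac{\sqrt2+2\sqrt S}{S^2}\le\frac12+\frac2S .$$

So (ii) holds with $\theta=1/2+2/S$ and $R=S$.

For (iii), let $E:=\sum_{s\le T}e_{s,c_s}$, so that $\|E\|=S$. If $i\in\Omega_t$, then $i_t=c_t$, and hence $\langle r_t^i,E\rangle\ge1$. By (13), $\langle d_t^i,E\rangle\ge1-1/S$. Take $X^\circ:=E/(1-1/S)$. Lemma 7 gives the stated parameters. □

### C.2 Proof of Lemma 6

**The problem.** Put $\bar N:=\sum_jT_j$, $\bar\lambda:=\max_j\lambda_j$ and $\epsilon:=(\bar\lambda/\sum_j\lambda_j)^{1/2}$. Define

$$B_1:=\frac{(1+\epsilon)\bar\lambda}\epsilon,\qquad B_{j+1}:=B_j+(1+\epsilon)\lambda_j,$$

$$\xi:=\Big(2+\sum_j(\mu_j+2)\Big)^{-1/2},\qquad\gamma_j:=\frac\xi{B_j}.$$

Then $\gamma_j$ decreases, $B_{j+1}\le(1+\epsilon)B_j$, and

$$B_{J+1}=\Big(\sqrt{\textstyle\sum_j\lambda_j}+\sqrt{\bar\lambda}\Big)^2 .$$

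Write $x=(X_0,X_1,\dots,X_J)$. The block $X_0$ has dimension $\bar N+J+1$, and $X_j$ is the vector variable of link $j$. The adversary will choose orthonormal vectors $u_1,\dots,u_{J+1}$ in the space of $X_0$. Put $k_j(x):=\langle u_j,X_0\rangle/\sqrt2$.

With $F_{j,i}$ denoting the functions produced by link $j$, define

$$G_{j,i}(x):=\gamma_j^2\,F_{j,i}\bigg(\frac{k_j(x)}{\gamma_j},\ \frac{X_j}{\gamma_j},\ \frac{\gamma_{j+1}k_{j+1}(x)}{\gamma_j^2}\bigg),$$

$$\mathcal P(x):=\delta_{\mathbb B}(x)-\gamma_1k_1(x)+\sum_{j=1}^J\max_iG_{j,i}(x).$$

This has the form (P). Take $h=\delta_{\mathbb B}$, and put the linear term and the links of size one into $f$. The remaining $G_{j,i}$ are the components of $g$, padded with zeros to length $m$. The function $H$ sums the maxima of their groups and ignores the padding. Thus $p$, $h$ and $H$ are fixed before any query.

**The assumptions.** Assumption 1 holds by compactness. For $y\in\operatorname{dom}H^*$, the function $f+\langle g,y\rangle$ is a linear term plus one convex combination of the $G_{j,i}$ for each $j$. It is therefore convex.

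Since $\gamma_{j+1}\le\gamma_j$, its linearization error over a displacement $x$ is at most

$$\frac12\sum_{j=1}^J\big(k_j(x)^2+\|X_j\|^2+k_{j+1}(x)^2\big)\le\frac12\|x\|^2 .$$

A differentiable convex function with this property is 1-smooth, so Assumption 2 holds.

**The adversary.** Fix a method. Regard its output as query $N+1$, and append zero queries until there are $\bar N$ in total. Divide the queries into consecutive phases of lengths $T_1,\dots,T_J$.

Choose $u_1$ arbitrarily. At the end of phase $j$, choose $u_{j+1}$ orthogonal to $u_1,\dots,u_j$ and to the $X_0$-parts of all queries so far. During phase $j$:

- The earlier links are finished, and their functions $G$ are completely determined.
- Link $j$ receives active queries, because $u_{j+1}$ will be orthogonal to them.
- The later links receive idle queries, because $u_{j+1},\dots,u_{J+1}$ will all be orthogonal to them.

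By (L1), the answers involve no vector that has yet to be chosen. They agree with the final problem, so the deterministic method makes the same queries on that problem. Its output $\hat x$ satisfies $k_{J+1}(\hat x)=0$.

**The residual.** Put $C:=\sum_j(\lambda_j-1)\gamma_j^2$. Summing the inequalities (L2) gives

$$\mathcal P(x)\ge-\gamma_{J+1}k_{J+1}(x)-C.\tag{14}$$

Hence $\mathcal P(\hat x)\ge-C$.

Define $x^\circ$ by $X_0:=\sqrt2\,\xi\sum_ju_j$ and $X_j:=\xi X_j^\circ$. Then $\|x^\circ\|\le1$. At this point, link $j$ has $\alpha=B_j$, vector argument $\alpha X_j^\circ$, and

$$\alpha-\beta=B_j-\frac{B_j^2}{B_{j+1}}=\frac{(1+\epsilon)\lambda_jB_j}{B_{j+1}}\ge\lambda_j .$$

So equality holds in (14) at $x^\circ$. We conclude that

$$\mathcal P(\hat x)-\mathcal P^\star\ge\mathcal P(\hat x)-\mathcal P(x^\circ)\ge\gamma_{J+1}\xi=\frac{\xi^2}{B_{J+1}},$$

which is the claimed bound. □

### C.3 Proof of Theorem 2

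Fix $S$. Take $J_1:=\min\{\lfloor m/M_S\rfloor,\lfloor N/S^2\rfloor\}$ branching links, and put $\phi:=J_1S^2/N\in[0,1]$. Add as few plain links of duration $\lceil\sqrt N\rceil$ as are needed to make the total duration at least $N+1$. There are $O(\sqrt N)$ of them.

A branching link satisfies $\lambda\le S^2(1/2+4/S)$ and $\mu+2\le S^2(1+4/S)$. Hence, uniformly in $m$,

$$\sum_j\lambda_j\le N\Big(1-\frac\phi2+\frac{4\phi}S\Big)+O(\sqrt N),$$

$$2+\sum_j(\mu_j+2)\le N\Big(1+\frac{4\phi}S\Big)+O(\sqrt N).$$

Also $\max_j\lambda_j=O(\sqrt N)$. For $S\ge8$,

$$\Big(1-\frac\phi2+\frac{4\phi}S\Big)\Big(1+\frac{4\phi}S\Big)\le1-\Big(\frac12-\frac8S\Big)\phi .$$

Lemma 6 therefore gives $1/c_N(m)\le1-(1/2-8/S)\phi+o(1)$. If $m\ge\rho N$, then $\phi\ge\min\{1,\rho S^2/M_S\}-S^2/N$. Letting $N\to\infty$ completes the proof. □

## References

1. J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In *COLT*, 2008.
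2. Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 39:1–16, 2017.
3. Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 68:101590, 2022.
4. Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 145:451–482, 2014.
5. D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 178:503–558, 2019.
6. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 31:1–14, 2015.
7. U. Jang, S. Das Gupta, and E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.
8. D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 159:81–107, 2016.
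9. Y. T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. *Math. Oper. Res.*, 46:1129–1148, 2021.
10. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
11. Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
12. Y. Nesterov. Barrier subgradient method. *Math. Program.*, 127:31–56, 2011.
13. Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
14. Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. arXiv:1808.02901.
15. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
16. M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.
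17. Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282.
18. Z. Zhang and G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807.
19. Y. Zhu, D. Liu, and Q. Tran-Dinh. Accelerated primal-dual algorithms for a class of convex-concave saddle-point problems with non-bilinear coupling term. Preprint, 2020. See arXiv:2006.09263, where a later version has a different title.
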